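# Can Proxy Kernels Recover the Truncated Vendi Score? Optimal Approximation Factors for Data-Oblivious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ospanov and Farnia (2025) introduced the $t$-truncated Vendi score and argued that the random-feature method FKEA converges to its population value. We determine how well any method of this kind can do. A data-oblivious proxy replaces the kernel by a random normalized kernel, of any dimension, and reports the Vendi score of the replacement. For the Gaussian kernel and large $t$, we prove that the best worst-case approximation factor of such a proxy is exactly $1.4215\ldots$, the root of $\rho\log\rho=1/2$. We find the exact factor for every entropy order between 1 and 2. At order 2 it is the golden ratio. Normalized Gaussian features attain these factors for all normalized kernels.

The lower bound rests on a sharp inequality that holds for every normalized kernel and every distribution. In particular, if the population Vendi score is $V$, then the log-Vendi score of $n\ge V$ samples has downward bias at least $(V-1)/(2n)$.

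## 1 Introduction

The diversity of a generative model is often measured through the spectrum of a kernel matrix. The Vendi score (Friedman and Dieng, 2023) exponentiates the Shannon entropy of this spectrum. The RKE score (Jalali et al., 2023) does the same with the Rényi entropy of order 2.

Ospanov and Farnia (2025) observed that the Gaussian-kernel Vendi score is still growing at the largest feasible sample sizes. They proposed the *$t$-truncated Vendi score*, which keeps the $t$ largest eigenvalues and divides the remaining mass equally among them. They also proposed that this is the quantity which existing low-rank methods estimate. One such method is FKEA (Ospanov et al., 2024), which computes the ordinary Vendi score of a proxy kernel built from random Fourier features.

Their error bound for FKEA is additive, and it gives no relative accuracy when the score is of order $t$. This leaves open whether a better analysis, more features, or a different feature map would give a relative error that tends to zero. We show that none would, and we compute the smallest possible error.

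### 1.1 Our Results on Vendi's Convergence

We first bound how fast a Vendi score can converge. Let $V$ be the population score and $\widehat V$ the score of $n$ independent samples. For every normalized kernel and every distribution, we prove

$$
\mathbb E\log\widehat V\;\le\;\log\min\{n,V\}-\frac{\min\{n,V\}}{2\max\{n,V\}}+\frac1{2n}. \tag{1}
$$

The first two terms are Page's asymptotic formula for the entropy of a random quantum state, with the population score in place of the dimension. Thus no kernel, even one of infinite dimension, has a Vendi curve that bends more sharply than the Marchenko–Pastur curve. We prove a sharp analogue at every order $\alpha\ge1$.

### 1.2 Our Results on Proxy Kernels

On $N$ equally likely, well-separated modes, the truncated score is $\min\{N,t\}$, which has a corner at $N=t$. By (1), a proxy kernel must round this corner. If it reports at most $\rho t$ on very many modes, then it reports at most about $te^{-1/(2\rho)}$ on $t$ random modes. The two errors balance when $\rho\log\rho=1/2$. We show that this is the only obstruction, by giving a proxy that attains this factor on every spectrum.

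Our contributions are:

- A sharp, non-asymptotic lower bound on the bias of Vendi scores that holds for each individual kernel and distribution (Theorem 1).
- A constant-factor gap between the truncated score and every data-oblivious proxy, including FKEA with any number of features (Theorem 2).
- A matching construction for $1\le\alpha\le2$, which gives the optimal factor for every feature budget proportional to $t$ (Theorem 3 and Corollary 2).

## 2 Related Works

**Convergence of Vendi scores.** Bach (2022) and Ospanov and Farnia (2025) give upper bounds on the error of empirical kernel entropies. The closest result in the other direction is due to Farnia et al. (2026). They prove that the expected log-Vendi score increases with $n$ and that the score concentrates around its mean. This fixes the sign of the bias but not its size. For a distribution on $d$ symbols, Miller (1955) gives the asymptotic bias $(d-1)/(2n)$. We know of no earlier lower bound for approximating the truncated score by proxy kernels.

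**Entropy of random states.** Page (1993) gave the mean entropy of one particular ensemble. Inequality (1) bounds all ensembles of a given population entropy. The bias of log-Vendi is also the relative-entropy error in quantum soft covering with pure states. Work on soft covering gives one-shot bounds, second-order rates and exponents under several error criteria (Shen et al., 2022; He and Pradhan, 2024; Li et al., 2026). To our knowledge it does not give the sharp constants in (1), which our application needs.

**Expected characteristic polynomials.** The step $\mathbb E\log\det\le\log\mathbb E\det$ is standard in the study of multi-antenna channels (Grant, 2002). Marcus et al. (2015) compare expected characteristic polynomials with free convolutions through transform inequalities to the right of the spectrum. Lemma 1 below is an inequality of that kind on the negative axis. Haagerup and Möller (2013) express fractional moments through the inverse transform, as we do in (7). Our additional step, Lemma 2, shows that flat spectra are extremal among all spectra of a given entropy.

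**Random features.** FKEA uses the features of Rahimi and Recht (2007). Our optimal proxy is the familiar Gaussian random projection of the feature map, followed by normalization. What is new is its comparison with the truncated score.

## 3 Preliminaries

### 3.1 Vendi and Truncated Vendi Scores

All kernels are normalized: $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into the unit sphere of a separable real Hilbert space. For a distribution $P$, let $C=\mathbb E_{x\sim P}[\phi(x)\phi(x)^\top]$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one. The population Vendi scores are

$$
V_\alpha(k,P)=(\operatorname{Tr}C^\alpha)^{1/(1-\alpha)}\quad(\alpha>1),\qquad V_1(k,P)=\exp(-\operatorname{Tr}C\log C).
$$

We write $\widehat C$ and $\widehat V_\alpha$ for the same objects under the empirical distribution of $n$ independent samples.

The $t$-truncated population score $V_\alpha^{(t)}(k,P)$ is given by the same formulas, applied to the probability vector

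$$
q_i^{(t)}=\lambda_i+\eta_t\quad(1\le i\le t),\qquad \eta_t=\frac1t\sum_{i>t}\lambda_i .
$$

It lies in $[1,t]$, and it equals $V_\alpha(k,P)$ when $C$ has rank at most $t$.

### 3.2 The Loss Function

Let $\Xi$ be an $m\times t$ standard Gaussian matrix and $W=\Xi^\top\Xi/m$. As $t,m\to\infty$ with $t/m\to\gamma$, we have $\frac1t\mathbb E\operatorname{Tr}f(W)\to\int f\,d\mu_\gamma$ for every continuous $f$ of polynomial growth. Here $\mu_\gamma$ is the law of Marchenko and Pastur (1967). It has mean one, and for $z>0$ the function $\pi(z)=\int\frac{x}{x+z}\,d\mu_\gamma(x)$ satisfies

$$
z\pi=(1-\pi)(1-\gamma\pi). \tag{2}
$$

Define

$$
L_\alpha(\gamma)=
\begin{cases}
\exp\int x\log x\,d\mu_\gamma, & \alpha=1,\\[2pt]
\left(\int x^\alpha\,d\mu_\gamma\right)^{1/(\alpha-1)}, & 1<\alpha\le2,\\[2pt]
(1+\gamma^{\alpha-1})^{1/(\alpha-1)}, & \alpha\ge2.
\end{cases}
$$

The last two formulas both give $L_2(\gamma)=1+\gamma$. Appendix A.1 shows that $L_\alpha$ is continuous, increasing and greater than one, and that

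$$
L_\alpha(\gamma)=\gamma L_\alpha(1/\gamma),\qquad L_1(\gamma)=e^{\gamma/2}\ \text{ for }\gamma\le1. \tag{3}
$$

Let $\rho_\alpha>1$ be the unique solution of $\rho=L_\alpha(1/\rho)$. Then $\rho_1=1.4215\ldots$ and $\rho_2=(1+\sqrt5)/2$.

## 4 A Universal Limit on the Convergence of Vendi Scores

The next theorem says that sampling shrinks a population score $V$ by a factor of essentially $L_\alpha(V/n)$ or more.

**Theorem 1.** *Let $k$ be any normalized kernel and $P$ any distribution with $V=V_\alpha(k,P)<\infty$. Let $n\ge1$.*

*(a) For $\alpha=1$,*

$$
\mathbb E\log\widehat V_1\le\log\frac{V}{L_1(V/n)}+\frac1{2n}.
$$

*(b) For $\alpha>1$,*

$$
\mathbb E\,\widehat V_\alpha^{\,1-\alpha}\ge V^{1-\alpha}\left(L_\alpha(V/n)^{\alpha-1}-\frac{\alpha(\alpha-1)}{2n}\right).
$$

*(c) The function $L_\alpha$ is optimal. For each $\alpha\ge1$ and $\gamma>0$ there are pairs $(k_n,P_n)$ with $V/n\to\gamma$ and $\widehat V_\alpha/V\to1/L_\alpha(\gamma)$ in probability.*

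*Proof.* See Appendix A.2.

By (3), part (a) is inequality (1). For $n\ge V$ it bounds the bias below by $(V-1)/(2n)$, and Miller's formula for a uniform distribution shows that this constant is exact. The extremal examples in (c) have a flat spectrum when $\alpha\le2$. When $\alpha>2$ they have one large eigenvalue and a diffuse remainder.

**Corollary 1.** *Fix $\alpha\ge1$ and $\varepsilon>0$. As $n\to\infty$, uniformly over the pairs $(k,P)$ in Theorem 1,*

$$
\Pr\left[\widehat V_\alpha>(1+\varepsilon)\frac{V}{L_\alpha(V/n)}\right]\to0 .
$$

*Proof.* See Appendix A.3.

## 5 Optimal Estimation of the Truncated Vendi Score via Proxy Kernels

Theorem 1 holds for all normalized kernels, so we can apply it to an unknown proxy.

**Definition 1.** An *oblivious proxy* is a random normalized kernel $k'$ whose law may depend on $k$, $t$ and $\alpha$, but not on $P$. Its *dimension* is the dimension of its feature space, which may be infinite. Its approximation ratio at $P$ is

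$$
R(P)=\frac{V_\alpha(k',P)}{V_\alpha^{(t)}(k,P)}.
$$

A proxy need not be unbiased or shift-invariant, and its features need not be independent. FKEA with $s$ frequencies is the proxy $\frac1s\sum_{j\le s}\cos(\omega_j^\top(x-x'))$, of dimension $2s$. The ratio compares population scores, so its error persists with unlimited data.

**Theorem 2.** *Let $k$ be a Gaussian kernel on $\mathbb R^d$, with any $d\ge1$ and any bandwidth. Fix $\alpha\ge1$, $b>0$ and $0<a<L_\alpha(1/b)$. There is a sequence $\delta_t\to0$, depending only on $\alpha,a,b$, such that every oblivious proxy has the following properties.*

*(a) Some finitely supported $P$ satisfies $\Pr[1/a\le R(P)\le b]\le\frac12+\delta_t$.*

*(b) If the proxy has dimension at most $bt$, then some finitely supported $P$ satisfies $\Pr[R(P)\ge1/a]\le\delta_t$.*

*(c) If $\alpha=1$, then for every $t\ge1$, with the supremum over finitely supported $P$,*

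$$
\sup_P\bigl|\mathbb E\log R(P)\bigr|\ge\log\rho_1-\frac1{2t}.
$$

*Proof.* See Appendix A.4.

To match this bound, let $g_1,\dots,g_m$ be independent centered Gaussian processes with covariance $k$, and put $g=(g_1,\dots,g_m)$. The *Gaussian proxy* of dimension $m$ has feature map $\psi(x)=g(x)/\|g(x)\|$.

**Theorem 3.** *Fix $1\le\alpha\le2$, $r>0$ and $\varepsilon>0$. Let $t\to\infty$ with $m/t\to r$. Uniformly over all normalized kernels $k$ and distributions $P$, the Gaussian proxy satisfies*

$$
\Pr\left[\frac{1-\varepsilon}{L_\alpha(1/r)}\le R(P)\le(1+\varepsilon)\max\{1,r\}\right]\to1 .
$$

*Proof.* See Appendix A.5.

Call a factor $\rho$ *attainable* if, for all large $t$, some oblivious proxy satisfies $\Pr[1/\rho\le R(P)\le\rho]\ge2/3$ for every $P$.

**Corollary 2.** *For a Gaussian kernel and $1\le\alpha\le2$, the infimum of the attainable factors is $\rho_\alpha$. Among proxies of dimension at most $rt$, it is $\max\{\rho_\alpha,L_\alpha(1/r)\}$.*

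*Proof.* If $\rho<\rho_\alpha$, then $\rho<L_\alpha(1/\rho)$, so Theorem 2(a) applies with $a=b=\rho$. Theorem 2(b) with $b=r$ gives the other lower bound. For the upper bounds, apply Theorem 3 with $m=\lfloor r't\rfloor$, where $r'=\rho_\alpha$ or $r'=\min\{r,\rho_\alpha\}$ respectively. In both cases $\max\{1,r'\}\le\rho_\alpha\le L_\alpha(1/r')$. ∎

Additional features therefore help until the dimension reaches $\rho_\alpha t$, and they give no further worst-case improvement.

**Remark 1 (The earlier FKEA bound).** For $1<\alpha\le2$, Theorem 3(a) of Ospanov and Farnia (2025) bounds the error in the power $V^{(1-\alpha)/\alpha}$ by a quantity that is at least $\sqrt{128}\,t^{(1-\alpha)/2}$. This exceeds the power itself when $V$ is near $t$, so Theorem 2 does not contradict that inequality. It shows that the inequality cannot be strengthened to relative convergence. At $\alpha=2$, it also shows that no oblivious proxy improves the additive order $t^{-1/2}$.

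**Remark 2 (Other truncation rules).** The proof of Theorem 2 uses only that the target lies in $[1,t]$ and equals the Vendi score at rank at most $t$. Hence, for $1\le\alpha\le2$, no truncation rule with these two properties can be approximated better than the uniform redistribution of Ospanov and Farnia.

**Remark 3 (Nyström).** Landmarks drawn from $P$ are not oblivious, so Theorem 2 does not cover them. A direct example rules out relative convergence with $t$ independent landmarks. Let $P$ be uniform on $t$ widely separated points, so that its truncated score is $(1-o(1))t$. With high probability the landmarks contain only $(1-1/e+o(1))t$ distinct points. This number bounds the rank of the Nyström kernel, and hence its trace-normalized Vendi score.

## 6 Numerical Values

The table evaluates the factors in Corollary 2. The entries come from the formulas above, not from experiments.

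| Order $\alpha$ | Best factor with $t$ features | Best factor with unlimited features |
|---|---|---|
| 1 (Vendi) | $\sqrt e\approx1.65$ | $1.42$ |
| 1.5 | $1.84$ | $1.53$ |
| 2 (RKE) | $2$ | $1.62$ |

At $t=10{,}000$, the value used by Ospanov and Farnia, Theorem 2(c) gives a worst-case bias of at least $0.3516$ in log-Vendi. These are worst-case statements, so they are compatible with the closer agreement reported on particular datasets.

## 7 Conclusion

The population Vendi score limits the speed of its own estimation by the empirical score, for every kernel and distribution. This forces a constant-factor gap between oblivious proxies and the truncated score, and Gaussian features attain the smallest gap for $1\le\alpha\le2$. For $\alpha>2$ we have proved only the lower bound $\rho_\alpha=\rho_2^{1/(\alpha-1)}$. Our bounds concern the Vendi score of the proxy itself, which is what FKEA reports. They do not restrict estimators that process the proxy's spectrum further, for example by truncating it.

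## References

- H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 1990.
- F. Bach. Information theory with kernel methods. arXiv:2202.08545, 2022.
- M. Fannes. A continuity property of the entropy density for spin lattice systems. *Comm. Math. Phys.*, 1973.
- F. Farnia, M. Jalali and A. Ospanov. Exposing diversity bias in deep generative models: statistical origins and correction of diversity error. arXiv:2602.14682, 2026.
- D. Friedman and A. B. Dieng. The Vendi score: a diversity evaluation metric for machine learning. *TMLR*, 2023.
- A. Grant. Rayleigh fading multi-antenna channels. *EURASIP J. Appl. Signal Process.*, 2002.
- U. Haagerup and S. Möller. The law of large numbers for the free multiplicative convolution. In *Operator Algebra and Dynamics*, 2013.
- X. He and S. S. Pradhan. Quantum soft covering with relative entropy criterion. arXiv:2402.11112, 2024.
- M. Jalali, C. T. Li and F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. *NeurIPS*, 2023.
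- S.-B. Li, H. Qiu and X. Zhang. Strong converse exponents of quantum soft covering and privacy amplification. arXiv:2608.16452, 2026.
- V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
- A. Marcus, D. A. Spielman and N. Srivastava. Finite free convolutions of polynomials. arXiv:1504.00350, 2015.
- G. A. Miller. Note on the bias of information estimates. In *Information Theory in Psychology*, 1955.
- A. Ospanov and F. Farnia. Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees. *UAI*, 2025. arXiv:2410.21719.
- A. Ospanov, J. Zhang, M. Jalali, X. Cao, A. Bogdanov and F. Farnia. Towards a scalable reference-free evaluation of generative models. *NeurIPS*, 2024.
- D. N. Page. Average entropy of a subsystem. *Phys. Rev. Lett.*, 1993.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
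- Y.-C. Shen, L. Gao and H.-C. Cheng. Optimal second-order rates for quantum soft covering and privacy amplification. arXiv:2202.11590, 2022.

## Appendix A: Proofs

Throughout, $f(x)=x^\alpha$ if $\alpha>1$ and $f(x)=x\log x$ if $\alpha=1$. The map $A\mapsto\operatorname{Tr}f(A)$ is convex on positive semidefinite matrices. For matrices, $\|\cdot\|_p$ denotes the Schatten norm.

### A.1 Integral Identities and Properties of $L_\alpha$

Let $1<\alpha<2$. Put $y(\theta)=(1-\theta)/\theta$ and

$$
\kappa=\int_0^\infty\frac{v^{\alpha-2}}{1+v}\,dv=\Gamma(\alpha-1)\Gamma(2-\alpha).
$$

Scaling and integration by parts give, for $x\ge0$,

$$
\kappa x^\alpha=\int_0^\infty\Bigl(\frac xz-\frac x{x+z}\Bigr)z^{\alpha-1}dz=\alpha\int_0^\infty\Bigl(\frac xz-\log\Bigl(1+\frac xz\Bigr)\Bigr)z^{\alpha-1}dz. \tag{4}
$$

The beta integral gives

$$
\frac1\kappa\int_0^1\theta\,y(\theta)^\alpha\,d\theta=\frac{\Gamma(2-\alpha)\Gamma(1+\alpha)}{2\kappa}=\frac{\alpha(\alpha-1)}2. \tag{5}
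$$

Let $u\ge v$ be decreasing functions from $(0,\infty)$ to $[0,1]$ that vanish at infinity. Write $u^{-1}(\theta)=\sup\{z:u(z)>\theta\}$, with $\sup\emptyset=0$. Integrating over the region between the two graphs gives

$$
\alpha\int_0^\infty(u-v)\,z^{\alpha-1}dz=\int_0^1\bigl(u^{-1}(\theta)^\alpha-v^{-1}(\theta)^\alpha\bigr)d\theta. \tag{6}
$$

Take $u(z)=1/(1+z)$ and $v=\pi$. By (2), their inverses are $y(\theta)$ and $y(\theta)(1-\gamma\theta)_+$. Then (4) and (6) yield

$$
L_\alpha(\gamma)^{\alpha-1}=1+\frac1{\alpha\kappa}\int_0^1y(\theta)^\alpha\bigl[1-(1-\gamma\theta)_+^\alpha\bigr]d\theta. \tag{7}
$$

As $\alpha\downarrow1$ we have $(\alpha-1)\kappa\to1$. Dominated convergence gives

$$
\log L_1(\gamma)=\int_0^1y(\theta)\min\{1,\gamma\theta\}\,d\theta=
\begin{cases}\gamma/2,&\gamma\le1,\\ \log\gamma+1/(2\gamma),&\gamma\ge1.\end{cases} \tag{8}
$$

These formulas show that $L_\alpha$ is continuous, increasing and greater than one for $\alpha<2$. The identity $L_\alpha(\gamma)=\gamma L_\alpha(1/\gamma)$ holds because $\Xi^\top\Xi$ and $\Xi\Xi^\top$ have the same nonzero eigenvalues. For $\alpha\ge2$, all these properties follow directly from the definition.

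### A.2 Proof of Theorem 1

For part (b) we may assume that the feature space has finite dimension. Indeed, project $\phi$ onto its first $d$ coordinates and renormalize, using a fixed unit vector when the projection vanishes. As $d\to\infty$, the resulting $C$ and $\widehat C$ converge in trace norm, so both sides of (b) converge. We also restrict to the range of $C$, so that $\lambda_1,\dots,\lambda_d>0$.

**The case $1<\alpha<2$.** Apply the Cauchy–Binet formula in an eigenbasis of $C$. It shows that the Gram determinant of $j$ independent samples has mean $j!\,e_j(\lambda)$, where $e_j$ is the elementary symmetric polynomial. Summing principal minors gives

$$
p(z):=\mathbb E\det(I+\widehat C/z)=\sum_{J\subseteq[d]}c_{|J|}\prod_{i\in J}\frac{\lambda_i}z,\qquad c_j=\prod_{l=0}^{j-1}\Bigl(1-\frac ln\Bigr).
$$

Draw a random set $J$ with probability proportional to its term in this sum. Define

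$$
\pi_i(z)=\Pr[i\in J],\qquad \nu(z)=\sum_i\pi_i(z)=-\frac{zp'(z)}{p(z)}.
$$

Since $c_j=0$ for $j>n$, we have $\nu\le n$.

**Lemma 1.** *Each $\pi_i$ is continuous and strictly decreasing, tends to zero at infinity, and satisfies*

$$
z\le\lambda_i\,y(\pi_i(z))\Bigl(1-\frac{\nu(z)-\pi_i(z)}n\Bigr).
$$

*In particular, $\pi_i(z)\le\lambda_i/(\lambda_i+z)$.*

*Proof.* Adding $i$ to a set $J\not\ni i$ multiplies its weight by $(\lambda_i/z)(1-|J|/n)$. Hence

$$
\pi_i=\frac{\lambda_i}z(1-\pi_i)\Bigl(1-\frac{\mathbb E[\,|J|\mid i\notin J\,]}n\Bigr).
$$

For the same reason, the law of $|J\setminus\{i\}|$ given $i\in J$ is its law given $i\notin J$, reweighted by a decreasing function. Such a reweighting cannot increase the mean. Therefore $\mathbb E[\,|J|\mid i\notin J\,]\ge\mathbb E|J\setminus\{i\}|=\nu-\pi_i$, which proves the inequality and the limit at infinity.

For monotonicity, put $s=1/z$. Let $e_j'$ be the elementary symmetric polynomials of $(\lambda_l)_{l\ne i}$, with $e'_{-1}=0$. Then

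$$
\frac{\pi_i}{1-\pi_i}=\lambda_i\,\frac{\sum_jc_je'_{j-1}s^j}{\sum_jc_je'_js^j}.
$$

The derivative in $s$ has the sign of $\sum_{j>l}(j-l)c_jc_l(e'_{j-1}e'_l-e'_{l-1}e'_j)s^{j+l}$. Every term is nonnegative, because $(e_j')$ is log-concave by Newton's inequalities and has no internal zeros. The term $(j,l)=(1,0)$ is positive. ∎

Define $B(\theta)=\int_\theta^1y(v)^\alpha dv$ for $0<\theta\le1$, and $B(\theta)=0$ for $\theta>1$. The next lemma replaces an arbitrary spectrum by a flat one with the same score.

**Lemma 2.** *If $\theta_i\in(0,1]$ and $\sum_i\theta_i\le u$, then $\sum_i\lambda_i^\alpha B(\theta_i)\ge V^{1-\alpha}B(u/V)$.*

*Proof.* We may assume $u<V$. Put $\tau=y(u/V)/V$ and $G(x)=\int_0^\tau\frac{z^{\alpha-1}}{x+z}dz$. For all $x>0$ and $\theta\in(0,1]$,

$$
x^\alpha B(\theta)+\tau^\alpha\theta\ \ge\ \int_0^1\min\{xy(v),\tau\}^\alpha dv=\alpha xG(x). \tag{9}
$$

The equality holds because $\{v:xy(v)>z\}$ has length $x/(x+z)$. The inequality is tight when $xy(\theta)=\tau$, and so at $(x,\theta)=(1/V,u/V)$.

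Next,

$$
\frac{dG}{d(x^{\alpha-1})}=-\frac1{\alpha-1}\int_0^{\tau/x}\frac{v^{\alpha-1}}{(1+v)^2}\,dv
$$

increases with $x$. Thus $G$ is a convex function of $x^{\alpha-1}$. Since $\sum_i\lambda_i\cdot\lambda_i^{\alpha-1}=(1/V)^{\alpha-1}$, Jensen's inequality gives $\sum_i\lambda_iG(\lambda_i)\ge G(1/V)$. Summing (9), we obtain

$$
\sum_i\lambda_i^\alpha B(\theta_i)+\tau^\alpha u\ \ge\ \alpha G(1/V)=V^{1-\alpha}B(u/V)+\tau^\alpha u .\qquad∎
$$

We now prove (b). By (4), Jensen's inequality for the logarithm, and integration by parts,

$$
\kappa\,\mathbb E\operatorname{Tr}\widehat C^\alpha\ge\alpha\int_0^\infty\Bigl(\frac1z-\log p(z)\Bigr)z^{\alpha-1}dz=\int_0^\infty\Bigl(\frac1z-\nu(z)\Bigr)z^{\alpha-1}dz .
$$

The boundary terms vanish because $1/z-\log p(z)$ is $O(z^{-1})$ at zero and $O(z^{-2})$ at infinity. Subtract the first identity in (4), summed over $x=\lambda_i$, and apply (6). With $z_i=\pi_i^{-1}$, this gives

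$$
\Delta:=\alpha\kappa\bigl(\mathbb E\operatorname{Tr}\widehat C^\alpha-\operatorname{Tr}C^\alpha\bigr)\ge\sum_i\int_0^1\bigl(\lambda_i^\alpha y(\theta)^\alpha-z_i(\theta)^\alpha\bigr)d\theta. \tag{10}
$$

Put $\nu_i(\theta)=\nu(z_i(\theta))$ if $z_i(\theta)>0$, and $\nu_i(\theta)=n$ otherwise. In both cases $\theta\le\nu_i(\theta)\le n$. Since $x^\alpha$ is $\alpha$-Lipschitz on $[0,1]$, Lemma 1 gives

$$
z_i(\theta)^\alpha\le\lambda_i^\alpha y(\theta)^\alpha\Bigl[\Bigl(1-\frac{\nu_i(\theta)}n\Bigr)^\alpha+\frac{\alpha\theta}n\Bigr]. \tag{11}
$$

Write $1-(1-\nu_i/n)^\alpha=\int_0^n\mathbf 1\{u<\nu_i\}\,w(u)\,du$, where $w(u)=\frac\alpha n(1-\frac un)^{\alpha-1}$.

For $0<u<n$, define $\theta_i(u)$ as follows. If $u<\nu(0+)$, let $\theta_i(u)=\pi_i(z)$ at the point $z$ where $\nu(z)=u$. Otherwise let $\theta_i(u)=\pi_i(0+)$. Then $\sum_i\theta_i(u)\le u$. By monotonicity, $\nu_i(\theta)>u$ whenever $\theta>\theta_i(u)$. Tonelli's theorem and Lemma 2 now give

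$$
\begin{aligned}
\sum_i\lambda_i^\alpha\int_0^1y(\theta)^\alpha\Bigl[1-\Bigl(1-\frac{\nu_i(\theta)}n\Bigr)^\alpha\Bigr]d\theta
&\ge\int_0^nw(u)\sum_i\lambda_i^\alpha B(\theta_i(u))\,du\\
&\ge V^{1-\alpha}\int_0^nw(u)B(u/V)\,du\\
&=V^{1-\alpha}\int_0^1y(\theta)^\alpha\Bigl[1-\Bigl(1-\frac{V\theta}n\Bigr)_+^\alpha\Bigr]d\theta .
\end{aligned}
$$

Combine this with (10) and (11), and evaluate the two integrals by (7) and (5). The result is

$$
\frac\Delta{\alpha\kappa}\ge V^{1-\alpha}\Bigl(L_\alpha(V/n)^{\alpha-1}-1-\frac{\alpha(\alpha-1)}{2n}\Bigr).
$$

Since $\operatorname{Tr}C^\alpha=V^{1-\alpha}$, this is (b).

**The case $\alpha=1$.** Subtract $\operatorname{Tr}C^\alpha$ from both sides of (b), divide by $\alpha-1$, and let $\alpha\downarrow1$. By monotone convergence, $V_\alpha\to V_1$ and the left side tends to $\log V_1-\mathbb E\log\widehat V_1$. By (7) and (8), the right side tends to $\log L_1(V_1/n)-1/(2n)$. This is (a).

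**The case $\alpha\ge2$.** We first show that, for $S\succeq0$ and a unit vector $u$,

$$
\operatorname{Tr}(S+uu^\top)^\alpha\ge\operatorname{Tr}S^\alpha+\alpha u^\top S^{\alpha-1}u+1. \tag{12}
$$

By continuity we may take $S\succ0$. Let $A=S+suu^\top$ and $h(s)=\operatorname{Tr}A^\alpha$. In an eigenbasis of $A$, with eigenvalues $a_i$,

$$
h''(s)=\alpha\sum_{i,j}u_i^2u_j^2\,\frac{a_i^{\alpha-1}-a_j^{\alpha-1}}{a_i-a_j}\ge\alpha(\alpha-1)\bigl(u^\top A^{(\alpha-2)/2}u\bigr)^2 .
$$

Here the quotient is read as a derivative when $a_i=a_j$. It is at least $(\alpha-1)(a_ia_j)^{(\alpha-2)/2}$, because $\sinh(px)/\sinh x\ge p$ for $p\ge1$.

Since $A\succeq suu^\top$, we have $u^\top A^{-1}u\le1/s$. Jensen's inequality then gives $u^\top A^pu\ge s^p$ for every $p\ge0$. Thus $h''(s)\ge\alpha(\alpha-1)s^{\alpha-2}$, and integrating twice proves (12).

Let $S_j=\sum_{l\le j}\phi(x_l)\phi(x_l)^\top$. In an eigenbasis of $C$, Jensen's inequality gives $\mathbb E(S_j^{\alpha-1})_{ii}\ge(j\lambda_i)^{\alpha-1}$. Apply (12) to each new sample and sum:

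$$
\mathbb E\operatorname{Tr}S_n^\alpha\ge n+\alpha\sum_{j=0}^{n-1}j^{\alpha-1}\operatorname{Tr}C^\alpha\ge n+n^\alpha\Bigl(1-\frac\alpha{2n}\Bigr)\operatorname{Tr}C^\alpha .
$$

The last step is the trapezoid inequality for the convex function $x^{\alpha-1}$. Dividing by $n^\alpha$ proves (b), since $\alpha\le\alpha(\alpha-1)$.

**Proof of Part (c).** For $\alpha\le2$, take the cosine kernel and the uniform distribution on $\{\pm1\}^d$, with $d=\lceil\gamma n\rceil$. Then $V=d$, and $d\widehat C$ is the sample covariance matrix of independent signs. Its spectral distribution and all its moments converge in probability to those of $\mu_\gamma$. Hence $\widehat V_\alpha/d\to1/L_\alpha(\gamma)$.

For $\alpha>2$, take the kernel $\epsilon+(1-\epsilon)\mathbf 1\{x=x'\}$, where $\epsilon^\alpha=(\gamma n)^{1-\alpha}$. Then $\epsilon\to0$ and $n\epsilon\to\infty$. The uniform distribution on $N$ points has one eigenvalue $\epsilon+(1-\epsilon)/N$ and $N-1$ eigenvalues $(1-\epsilon)/N$. Let $P$ be uniform on $n^3$ points, so that $V^{1-\alpha}\sim\epsilon^\alpha$. With probability tending to one the samples are distinct, and then $\widehat V_\alpha^{1-\alpha}\sim\epsilon^\alpha+n^{1-\alpha}=\epsilon^\alpha(1+\gamma^{\alpha-1})$. ∎

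### A.3 Proof of Corollary 1

For independent random vectors $u_j$, put $S=\sum_ju_ju_j^\top$, $Z=\operatorname{Tr}f(S)$ and $Z_j=\operatorname{Tr}f(S-u_ju_j^\top)$. Then

$$
f(\|u_j\|^2)\le Z-Z_j\le u_j^\top f'(S)u_j,\qquad \operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2. \tag{13}
$$

For the first inequality, set the off-diagonal entries in row and column $j$ of the Gram matrix to zero. This averages the matrix with an orthogonal conjugate, so it cannot increase $\operatorname{Tr}f$. The second is the tangent inequality for $\operatorname{Tr}f$ on the range of $S$. The third is the Efron–Stein inequality.

Take $u_j=\phi(x_j)$. If $\alpha=1$, then $0\le Z-Z_j\le1+\log n$. Hence $\log\widehat V_1=\log n-Z/n$ has variance at most $(1+\log n)^2/n$.

If $\alpha>1$, iterating the first inequality in (13) gives $Z\ge n$. Also,

$$
\sum_j(Z-Z_j)^2\le\alpha^2\sum_ju_j^\top S^{2\alpha-2}u_j=\alpha^2\operatorname{Tr}S^{2\alpha-1}\le\alpha^2Z^{2-1/\alpha}\le\alpha^2n^{-1/\alpha}Z^2 .
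$$

So $\widehat V_\alpha^{1-\alpha}=n^{-\alpha}Z$ has relative variance $O(n^{-1/\alpha})$. In both cases the claim follows from Theorem 1, the bound $L_\alpha\ge1$, and Chebyshev's inequality. ∎

### A.4 Proof of Theorem 2

Choose $N$ points so far apart that their Gaussian kernel matrix has operator norm at most $1+1/N$. Let $U$ be uniform on these points. Let $\widehat U$ be the empirical distribution of $t$ independent draws from $U$, made independently of $k'$. The draws are distinct with probability at least $1-t^2/N$, and in that case

$$
V_\alpha^{(t)}(k,\widehat U)=V_\alpha(k,\widehat U)\ge\frac t{1+1/N}. \tag{14}
$$

**Proof of Parts (a) and (b).** Take $N=t^3$. Put $v=V_\alpha(k',U)$ and let $\mathcal E$ be the event $\{v\le bt\}$. On $\mathcal E$, (3) gives

$$
\frac v{L_\alpha(v/t)}=\frac t{L_\alpha(t/v)}\le\frac t{L_\alpha(1/b)} .
$$

Choose $\varepsilon>0$ with $(1+\varepsilon)^2a<L_\alpha(1/b)$. Condition on any $k'$ in $\mathcal E$, and apply Corollary 1 to $(k',U)$ with $n=t$. Together with (14), it shows that $R(\widehat U)<1/a$ except with probability $\delta_t\to0$, uniformly in $k'$. By Fubini's theorem, some fixed value $Q$ of $\widehat U$ satisfies

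$$
\Pr[\mathcal E\text{ and }R(Q)\ge1/a]\le\delta_t .
$$

If the proxy has dimension at most $bt$, then $\mathcal E$ always holds, and $P=Q$ proves (b). If $\Pr[\mathcal E]\ge1/2$, then $P=Q$ proves (a). Otherwise $P=U$ proves (a), because $V_\alpha^{(t)}(k,U)\le t$, so $R(U)\le b$ implies $\mathcal E$.

**Proof of Part (c).** Let $\beta$ be the supremum. We may assume $\beta\le\log\rho_1$. By the definition of $\beta$, we have $\mathbb E\log V_1(k',U)\le\log t+\beta$. By (8), the function $s\mapsto s-\log L_1(e^s/t)$ is increasing and concave. Theorem 1(a) and Jensen's inequality therefore give

$$
\mathbb E\log V_1(k',\widehat U)\le\log t-\frac{e^{-\beta}}2+\frac1{2t}.
$$

The left side is at least $\mathbb E\log V_1^{(t)}(k,\widehat U)-\beta$. By (14), this lower bound tends to $\log t-\beta$ as $N\to\infty$. Hence

$$
\beta\ge\frac{e^{-\beta}}2-\frac1{2t}\ge\frac1{2\rho_1}-\frac1{2t}=\log\rho_1-\frac1{2t}.\qquad∎
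$$

### A.5 Proof of Theorem 3

Realize the processes as $g_j(x)=\sum_l\zeta_{jl}\phi_l(x)$, where the $\phi_l$ are the coordinates of $\phi$ and the $\zeta_{jl}$ are independent standard Gaussians. Set $\psi(x)$ to a fixed unit vector if a series diverges or $g(x)=0$. For each $x$ this has probability zero.

Fix $P$. Each $g_j$ is a Gaussian element of $L^2(P)$ whose covariance has eigenvalues $\lambda_i$. Expanding in the eigenfunctions gives

$$
A:=\frac1m\mathbb E_{x\sim P}\bigl[g(x)g(x)^\top\bigr]=\frac1m\sum_i\lambda_i\xi_i\xi_i^\top,
$$

where the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^m$. Define $F_m(\lambda)=\mathbb E\operatorname{Tr}f(A)$. Put $\overline V_m=F_m(\lambda)^{1/(1-\alpha)}$ for $\alpha>1$, and $\overline V_m=e^{-F_m(\lambda)}$ for $\alpha=1$. Write $q=q^{(t)}$ and $V^{(t)}=V^{(t)}_\alpha(k,P)$. All error terms below are uniform in $k$ and $P$.

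**Step 1: $\overline V_t\le V^{(t)}$.** Take $m=t$, $\Xi=(\xi_1,\dots,\xi_t)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_t)$. The terms of $A$ with $i>t$ have total mean $\eta_tI$. By Jensen's inequality,

$$
\begin{aligned}
F_t(\lambda)&\ge\mathbb E\operatorname{Tr}f\bigl(\tfrac1t\Xi\Lambda\Xi^\top+\eta_tI\bigr)\\
&=\mathbb E\operatorname{Tr}f\bigl(\tfrac1t\Lambda^{1/2}\Xi^\top\Xi\Lambda^{1/2}+\eta_tI\bigr)\ge\operatorname{Tr}f(\Lambda+\eta_tI)=\sum_if(q_i).
\end{aligned}
$$

The first equality holds because $\Xi$ is square, so the two matrices have the same spectrum.

**Step 2: $\overline V_m\le\max\{1,m/t\}\,\overline V_t$.** Suppose $m\ge t$, and let $A'$ be the leading $t\times t$ block of $A$. Jensen's inequality in an eigenbasis of $A'$ gives $\operatorname{Tr}f(A')\le\sum_{j\le t}f(A)_{jj}$. By exchangeability, $\mathbb E\operatorname{Tr}f(A')\le\frac tmF_m$. The matrix $\frac mtA'$ has the law of $A$ in dimension $t$. Therefore $F_t\le(m/t)^{\alpha-1}F_m$ for $\alpha>1$, and $F_t\le F_m+\log(m/t)$ for $\alpha=1$. Both give the claim.

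Suppose $m<t$. The nonzero eigenvalues of $A$ are those of the operator $\frac1m\sum_{j\le m}g_j\otimes g_j$ on $L^2(P)$. The corresponding operator for $t$ processes is the average of such operators over all $m$-subsets. Convexity gives $F_t\le F_m$.

**Step 3: $\overline V_m\ge(1-o(1))V^{(t)}/L_\alpha(1/r)$.** On vectors of a fixed finite length, $F_m$ is symmetric and convex, so it is monotone under majorization. For $\ell\ge t$ we have $\eta_\ell\le\eta_t$, so $q$ majorizes $q^{(\ell)}$. Also $q^{(\ell)}\to\lambda$ in $\ell_1$. Since $f$ is continuous and bounded below, Fatou's lemma gives

$$
F_m(\lambda)\le\liminf_{\ell\to\infty}F_m(q^{(\ell)})\le F_m(q)=\mathbb E\operatorname{Tr}f(D^{1/2}WD^{1/2}).
$$

Here $D=\operatorname{diag}(q)$ and $W$ is the $t\times t$ Wishart matrix of Section 3.2.

The Lieb–Thirring inequality (see Araki, 1990) states that $\operatorname{Tr}(D^{1/2}WD^{1/2})^\alpha\le\operatorname{Tr}(D^\alpha W^\alpha)$ for positive semidefinite $D,W$ and $\alpha\ge1$. By rotation invariance, $\mathbb EW^\alpha$ is a multiple of the identity. Hence, for $\alpha>1$,

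$$
F_m(q)\le\Bigl(\sum_iq_i^\alpha\Bigr)\frac1t\mathbb E\operatorname{Tr}W^\alpha .
$$

Both sides of this inequality tend to one as $\alpha\downarrow1$. Comparing their derivatives there gives the version for $\alpha=1$:

$$
F_m(q)\le\sum_iq_i\log q_i+\frac1t\mathbb E\operatorname{Tr}W\log W .
$$

The Wishart terms do not depend on $q$. They converge to $L_\alpha(1/r)^{\alpha-1}$ and $\log L_1(1/r)$ respectively, which proves the claim.

**Step 4: $V_\alpha(k',P)/\overline V_m\to1$ in probability.** Let $C'=\mathbb E_x[\psi(x)\psi(x)^\top]$ and $s(x)=\|g(x)\|^2/m$. Then $A=\mathbb E_x[s(x)\psi(x)\psi(x)^\top]$, and each $s(x)$ has the law of $\chi_m^2/m$.

*The case $1<\alpha\le2$.* The variable $Y=(\operatorname{Tr}A^\alpha)^{1/(2\alpha)}$ is the Schatten $2\alpha$-norm of the matrix with columns $\sqrt{\lambda_i/m}\,\xi_i$. It is $\sqrt{\lambda_1/m}$-Lipschitz in the Gaussian entries, so Gaussian concentration gives $\|Y-\mathbb EY\|_{L^4}=O(\sqrt{\lambda_1/m})$. Keeping only the first term of $A$ shows that $\mathbb EY^{2\alpha}=F_m\ge\lambda_1^\alpha$. Hence $\operatorname{Tr}A^\alpha/F_m\to1$ in probability.

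Let $\widetilde A$ be obtained from $A$ by clipping $s(x)$ to $[1-m^{-1/4},1+m^{-1/4}]$. Then

$$
(1-m^{-1/4})C'\preceq\widetilde A\preceq(1+m^{-1/4})C',\qquad \mathbb E\|A-\widetilde A\|_1\le m^{5/4}\,\mathbb E|s-1|^6=O(m^{-7/4}).
$$

Since $\|C'\|_\alpha\ge1/m$, it follows that $\|A\|_\alpha/\|C'\|_\alpha\to1$ in probability. This proves the claim.

*The case $\alpha=1$.* Apply (13) to $u_j=g_j\in L^2(P)$, so that $Z=\operatorname{Tr}f(mA)$. Each $w_j=\|g_j\|^2_{L^2(P)}$ is a convex combination of $\chi^2_1$ variables, so $\mathbb Ew_j=1$ and $\mathbb Ew_j^4\le105$. By (13),

$$
|Z-Z_j|\le1+w_j\Bigl(1+\log_+\sum_lw_l\Bigr),
$$

and the right side has second moment $O(\log^2m)$. Also $\operatorname{Tr}A=\frac1m\sum_jw_j$ has mean one and variance $O(1/m)$. Therefore $\operatorname{Tr}f(A)=Z/m-(\log m)\operatorname{Tr}A$ has variance $O(\log^2m/m)$.

Next, $\mathbb E\|A-C'\|_1\le\mathbb E|s-1|\le\sqrt{2/m}$. Fannes' inequality states that two $m\times m$ density matrices at trace-norm distance $\epsilon\le1/e$ have entropies differing by at most $\epsilon\log(m/\epsilon)$. Apply it to $C'$ and $A/\operatorname{Tr}A$. The latter has entropy $\log\operatorname{Tr}A-\operatorname{Tr}f(A)/\operatorname{Tr}A$, which lies in $[0,\log m]$. We obtain

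$$
\log V_1(k',P)=-F_m+O_{\Pr}\bigl(\log m/\sqrt m\bigr),
$$

which proves the claim.

Steps 1 to 3 bound $\overline V_m/V^{(t)}$ on both sides, and Step 4 transfers these bounds to $R(P)$. ∎
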